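# Under Subexponential LWE, Three Linear Module Nodes Are Hard to PAC-Learn Unless the Modulus Is a Prime Power

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decision trees over $Z_N^n$, for a fixed $N$, whose nodes test linear congruences $a\cdot x\equiv b \pmod N$. Our lower bounds allow arbitrary hypotheses. They assume that learning with errors (LWE) in dimension $\lambda$ cannot be solved in time $2^{O(\lambda^\beta)}$, for some $\beta>1/2$.

When $N$ is a prime power, trees of bounded rank are learnable in polynomial time from equivalence queries. For every other $N$, we show that a disjunction of three congruences is not PAC learnable in polynomial time. For these $N$, disjunctions of polynomially many congruences remain hard with equivalence and membership queries. For $N=21$, even a single $N$-branch node is hard to PAC learn. Finally, if $N\ge 3$ has $r$ distinct prime factors, then binary trees with $n$ leaves cannot be learned with equivalence and membership queries in time $2^{O(\log^\tau n)}$ for any $\tau<(r+1)\beta$. For prime powers, this exponent approaches that of the algorithm as $\beta\to1$.

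## 1 Introduction

Decision trees of size $s$ whose nodes read single variables can be learned from random examples in time $n^{O(\log s)}$ [15], and from equivalence and membership queries in polynomial time [10]. Vardi [22] recently showed that, under subexponential LWE, random examples alone do not permit polynomial time.

Chen and Meng [13] considered nodes labeled by module functions $ax_i \bmod N$. They gave an algorithm for trees in which all nodes share one coefficient, and its cost depends on the prime decomposition of $N$. For fixed $N$, the restriction on the coefficients can be removed: any tree with one variable per node is a short sum of products of univariate functions, so it is learnable as a multiplicity automaton [5].

This leaves nodes labeled by linear forms $a_1x_1+\cdots+a_nx_n \bmod N$, the counting functions of [11, 12]. A conjunction of linear congruences is learnable for every modulus [11]. Other Boolean combinations can be handled by linearization when $N$ is a fixed prime power, but this method fails for $N=6$. For moduli that grow polynomially with $n$, hardness from random examples follows directly from Regev's cryptosystem [21]. For $N=6$, Boneh et al. [8] conjectured that a rounded linear form is pseudorandom on uniform inputs. We know of no earlier reduction from a standard assumption to learning a constant number of congruences with a constant modulus.

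In this paper we show that the number $r$ of distinct primes dividing $N$ is what separates the easy moduli from the hard ones. The table summarizes the results for fixed $N$. The lower bounds assume LWE($\beta$), defined in Section 2, with $\beta>1/2$. An entry "exponent $t$" means that time $2^{O(\log^\tau n)}$ is impossible for every $\tau<t$.

| Target | Information | $N$ a prime power | $r\ge2$ |
|---|---|---|---|
| disjunction of 3 congruences | random examples | polynomial time | exponent $2\beta$ |
| disjunction of at most $n$ congruences | equivalence and membership queries | polynomial time | exponent $r\beta$ |
| binary tree with at most $n$ leaves | equivalence and membership queries | time $2^{O(\log^2 n)}$; exponent $2\beta$ if $N\geq 3$ | exponent $(r+1)\beta$ |

The hard trees in [22] have unbounded size and become easy with membership queries. Ours have three nodes in the first row, and withstand membership queries in the other two.

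The main step is to carry out Regev decryption exactly, with a constant number of linear forms modulo $N$. We split the quantity that decryption rounds into $r$ shares, one for each prime. Each share is described by polynomials of degree about $\lambda^{1/r}$ in the key, over its own prime field. Because decryption has a constant margin, a constant amount of information about each share suffices.

Several ingredients are borrowed. The saving in degree from several primes is due to Barrington, Beigel and Rudich [4]. Changing the modulus of a ciphertext comes from [9], and rounding shares separately from [14]. Regev decryption was used as a hard target in [19, 22]. The idea of disabling membership queries by authenticating examples is due to Angluin and Kharitonov [3]. The upper bound combines known ideas and is included to complete the classification.

Sections 2 and 3 define the model and the trees, and Section 4 gives the algorithm for prime powers. Section 5 implements decryption with module nodes. Sections 6 and 7 prove the lower bounds without and with membership queries. Section 8 lists what remains open.

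## 2 The Learning Model

Throughout, $N$ is a constant and logarithms have base 2. For $\theta\in\mathbb R/\mathbb Z$, let $\|\theta\|$ be the distance from $\theta$ to $0$.

An *equivalence query* submits a hypothesis $h$ and receives either "yes" or a point where $h$ differs from the target $f$. A *membership query* asks for $f(x)$. An exact learner must find a hypothesis equal to $f$. A *PAC learner* receives labeled examples from an arbitrary unknown distribution. With probability at least $9/10$, it must output a hypothesis with error at most $1/10$.

Hypotheses may have any form. A time bound applies both to the learner and to one evaluation of a hypothesis. An exact learner gives a PAC learner with polynomial overhead, which uses membership queries only if the exact learner does [2]. It therefore suffices to prove lower bounds for PAC learners.

For a dimension $\lambda$, put
$$q=\lambda^2,\qquad \ell=\lceil\log q\rceil,\qquad M=4\lambda\ell .$$
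An *LWE instance* is a pair $(A,b)$ with $b=Ak+e \bmod q$. Here $A\in Z_q^{M\times\lambda}$ and the key $k\in Z_q^\lambda$ are uniform. The entries of $e\in\mathbb Z^M$ are independent discrete Gaussians of width $C\sqrt\lambda$, for a fixed large constant $C$. Let $0<\beta<1$.

**Assumption LWE($\beta$).** *No randomized algorithm running in time $2^{O(\lambda^\beta)}$ distinguishes an LWE instance from a uniform pair $(A,b)$ with advantage greater than $1/10$ for all large $\lambda$.*

This is the subexponential assumption of [22], with a constant factor more samples. Call an instance *good* if $\sum_i|e_i|\le\lambda^{7/4}$. This sum has expectation $O(\lambda^{3/2}\log\lambda)$, so an instance is good with probability $1-o(1)$.

An *encryption* [21] of a bit $\mu$ is a pair
$$c=(u,w)=\big(A^{T}\xi,\ b\cdot\xi+\mu\lfloor q/2\rfloor\big)\bmod q,$$
where $\xi\in\{0,1\}^M$ is uniform. Since $w-u\cdot k\equiv e\cdot\xi+\mu\lfloor q/2\rfloor \pmod q$, we have the following.

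**Fact 1.** *For a good instance, every encryption $(u,w)$ of $\mu$ satisfies $\|(w-u\cdot k)/q-\mu/2\|\le2\lambda^{-1/4}$.*

The leftover hash lemma [16] concerns a random member of a universal family of maps from $X$ to $Y$. It says that the image of the uniform distribution on $X$ is, on average, within statistical distance $\frac12\sqrt{|Y|/|X|}$ of uniform. For uniform $(A,b)$, the maps $\xi\mapsto(A^T\xi,b\cdot\xi)$ form a universal family, because the difference of two distinct inputs has an entry $\pm1$. As $q^{\lambda+1}/2^M\le2^{-2\lambda}$, we obtain a second fact.

**Fact 2.** *For uniform $(A,b)$, independent encryptions of any $K$ bits are jointly within statistical distance $K2^{-\lambda}$ of uniform.*

## 3 Decision Trees With Linear Module Nodes

A *congruence* is a condition $a\cdot x\equiv a_0\pmod N$ on $x\in Z_N^n$. In a *binary tree*, each internal node tests a congruence and has a true edge and a false edge. In an *$N$-branch tree*, each internal node computes $a\cdot x\bmod N$ and has one edge for each value, as in [13]. Leaves are labeled 0 or 1, and the size of a tree is its number of leaves.

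An $N$-branch node can be replaced by a chain of $N-1$ binary nodes. Hence every $N$-branch tree is equivalent to a binary tree of the same size.

A leaf has *rank* 0. If the two subtrees of a binary node have different ranks, the node has the larger one. If they have the same rank, the node's rank is one greater [15]. A tree of size $s$ has rank at most $\log s$. A disjunction of congruences is a tree of rank at most 1.

**Fact 3.** [6] *A binary tree of size $s$ and rank at most $\rho$ is equivalent to a decision list of $s$ rules. Each rule is a conjunction of at most $\rho$ congruences and negated congruences, and the last rule is always true.*

Indeed, one subtree of the root has rank less than $\rho$. Add the condition leading to that subtree to each rule of its list, and append the list of the other subtree.

## 4 An Algorithm for Prime Power Moduli

We linearize the nodes, in the spirit of [18], and then use the method of nested differences [17]. Let $N=p^t$, let $\rho$ be a given bound on the rank, and put $D=\rho(N-1)$. Represent elements of $Z_N$ by $0,\ldots,N-1$, and define the vector
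$$\phi(x)=\Big(\prod_{i=1}^n\binom{x_i}{d_i}\bmod p\Big)_{d_1+\cdots+d_n\le D}.$$
It has at most $(n+1)^D$ coordinates, and one of them is always 1.

**Lemma 4.1.** *The indicator of a conjunction of at most $\rho$ congruences and negated congruences is a linear function of $\phi(x)$ over $Z_p$.*

**Proof.** Let $P(y)=\binom{y-1}{N-1}$. By Lucas' theorem, for $y\ge1$ the value $P(y)\bmod p$ is 1 if $N\mid y$, and 0 otherwise. Thus $P(a\cdot x+N-a_0)$ represents a congruence modulo $p$, and $1-P(a\cdot x+N-a_0)$ represents its negation. A product of at most $\rho$ such factors is an integer-valued polynomial of degree at most $D$. By Newton's interpolation formula, it is an integer combination of the products of binomial coefficients that define $\phi$. □

**The Nested Span Algorithm**

(1) Let all the subspaces $W_1,W_2,\ldots$ be $\{0\}$.

(2) Let $j(x)$ be the largest $j\geq 0$ such that $\phi(x)$ lies in each of $W_1,\ldots,W_j$. Put $h(x)=j(x)\bmod2$.

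(3) Ask the equivalence query $h$. If the answer is "yes", stop.

(4) Given a counterexample $x$, put $j=j(x)$ and replace $W_{j+1}$ by the span of $W_{j+1}$ and $\phi(x)$. Go to (2).

**Theorem 4.2.** *Let $N$ be a prime power. The algorithm learns any binary tree of size $s$ and rank at most $\rho$ with at most $s(n+1)^{\rho(N-1)}+1$ equivalence queries, in time polynomial in this number and $n$.*

**Proof.** Divide the list of Fact 3 into consecutive blocks $B_0,\ldots,B_L$, where the rules in $B_j$ have label $j\bmod2$ and only $B_0$ may be empty. Then $L\le s$. By Lemma 4.1, each rule is represented by a linear function. For $j\le L$, let $V_j$ be the common kernel of the functions in $B_0,\ldots,B_{j-1}$. For $j>L$, let $V_j=\{0\}$. These spaces are nested, and $f(x)$ is the parity of the largest $j$ with $\phi(x)\in V_j$.

We claim that $W_j\subseteq V_j$ always holds. If $x$ is a counterexample and $j=j(x)$, then $\phi(x)\in V_j$ by induction. Since $f(x)\ne j\bmod2$, it follows that $\phi(x)\in V_{j+1}$. So step (4) preserves the claim.

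Each counterexample therefore increases the dimension of one of $W_1,\ldots,W_L$. This can happen at most $s(n+1)^D$ times. All computations are Gaussian elimination. □

## 5 Decryption With Module Nodes

Let $J=\lambda\ell+1$. Let $\sigma\in\{0,1\}^J$ consist of the binary digits of the key $k$, followed by a 1. For a ciphertext $(u,w)$,
$$w-u\cdot k\equiv\sum_{j=1}^J\sigma_jy_j\pmod q,\tag{1}$$
where $y_1,\ldots,y_J\in\{0,\ldots,q-1\}$ are the residues of the numbers $-2^tu_i$ and of $w$. The $y_j$ do not depend on the key. Write $\sigma^S=\prod_{j\in S}\sigma_j$.

An *encoding with exponent $\alpha$* consists of a map $\Phi$ from ciphertexts to $Z_N^m$, and a tree $T_\sigma$ for each key, with the following properties for all large $\lambda$.

- We have $\lambda\le m\le2^{\lambda^{\alpha+o(1)}}$, and $T_\sigma$ has size at most $m$.
- The map $\Phi$ is computable in time $\mathrm{poly}(m)$ without the key.
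- For a good instance, $T_\sigma(\Phi(c))=\mu$ for every encryption $c$ of $\mu$.

We may always increase $m$ by adding unused variables.

**Lemma 5.1.** *Let $Q$ be a power of a prime $p$, let $g:Z_Q\to Z_p$ be any function, and let $z_1,\ldots,z_J$ be nonnegative integers. For $S\subseteq\{1,\ldots,J\}$, put*
$$g_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,g\Big(\sum_{j\in S'}z_j\Big).$$
*Then for all $\sigma\in\{0,1\}^J$,*
$$g\Big(\sum_j\sigma_jz_j\Big)=\sum_{|S|<Q}\sigma^Sg_S\quad\text{in }Z_p.$$

**Proof.** By Möbius inversion, the identity holds if the sum runs over all $S$. Let $E$ be the shift operator, $(Eg)(y)=g(y+1)$. Then $g_S$ is the value at 0 of $\prod_{j\in S}(E^{z_j}-I)\,g$. Each factor is a polynomial in $E$ divisible by $E-I$. In characteristic $p$ we have $(E-I)^Q=E^Q-I=0$. Hence $g_S=0$ when $|S|\ge Q$. □

For the rest of this section, let $p_1,\ldots,p_r$ be distinct primes dividing $N$. They need not be all its prime factors.

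**Lemma 5.2.** *Let $Q_i$ be a power of $p_i$, and let $d=\max_iQ_i$. Suppose we are given functions $g_i:Z_{Q_i}\to Z_{p_i}$ and nonnegative integers $z_1,\ldots,z_J$. Then we can compute at most $(J+1)^d$ values $x_S\in Z_N$, in time polynomial in $(J+1)^d$ and the input length, such that for all $\sigma$,*
$$\sum_{|S|<d}\sigma^Sx_S\equiv\sum_{i=1}^r\frac N{p_i}\,g_i(Y\bmod Q_i)\pmod N,\qquad\text{where }Y=\sum_j\sigma_jz_j.\tag{2}$$
*This value is 0 if and only if $g_i(Y\bmod Q_i)=0$ for every $i$.*

**Proof.** Take $x_S=\sum_i(N/p_i)(g_i)_S$ and apply Lemma 5.1 to each $i$. Each $(g_i)_S$ is a sum of at most $2^d$ terms, which gives the time bound. The $i$-th summand on the right of (2) lies in the subgroup of order $p_i$ of $Z_N$. These subgroups form a direct sum, which gives the last assertion. □

Thus, given one arbitrary condition on each residue $Y\bmod Q_i$, a single congruence tests all the conditions together. Its coefficients depend only on the key, and its variables are computed without the key. We next split decryption among these residues.

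**Lemma 5.3.** *Let $Q_i$ be the least power of $p_i$ that is at least $(J\log\lambda)^{1/r}$, and let $Q=Q_1\cdots Q_r$. Put $z_j=\lfloor Qy_j/q\rfloor$ and $Y=\sum_j\sigma_jz_j$. There are shares $\theta_1,\ldots,\theta_r\in\mathbb R/\mathbb Z$, where $\theta_i$ is a fixed function of $Y\bmod Q_i$, such that*
$$\|\theta_1+\cdots+\theta_r-\mu/2\|=o(1)$$
*uniformly over all good instances and all encryptions of $\mu$.*

**Proof.** The numbers $Y/Q$ and $\sum_j\sigma_jy_j/q$ differ by at most $J/Q\le1/\log\lambda$. By (1) and Fact 1, $\|Y/Q-\mu/2\|=o(1)$.

The integers $Q/Q_i$ have greatest common divisor 1, so there are integers $\eta_i$ with $1/Q=\sum_i\eta_i/Q_i$. Put $\theta_i=\eta_iY/Q_i\bmod1$. This depends only on $Y\bmod Q_i$, and the shares add up to $Y/Q$. □

For $\theta\in\mathbb R/\mathbb Z$, let $[\theta]_\nu$ be the $v\in Z_\nu$ for which $v/\nu$ is closest to $\theta$, with a fixed rule for ties. Then $\|\theta-[\theta]_\nu/\nu\|\le1/(2\nu)$.

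**Lemma 5.4.** *Let $r\ge2$.*

*(a) There is an encoding with exponent $1/r$ in which $T_\sigma$ is a disjunction of $(2r-1)^{r-1}$ congruences.*

*(b) If $\sum_i1/p_i<1/2$, there is an encoding with exponent $1/r$ in which $T_\sigma$ is a single $N$-branch node. It outputs 1 exactly when its linear form takes a value strictly between $N/4$ and $3N/4$.*

**Proof.** Use the $Q_i$ and $z_j$ of Lemma 5.3. Then $d\le N(J\log\lambda)^{1/r}$, so one application of Lemma 5.2 uses at most $2^{\lambda^{1/r+o(1)}}$ variables.

(a) Let $\nu=2r-1$. For $v\in Z_\nu^{r-1}$, let $C_v$ be the conjunction of the conditions
$$[\theta_i]_\nu=v_i\quad(1\le i<r),\qquad\Big\|\theta_r+\frac{v_1+\cdots+v_{r-1}}{\nu}-\frac12\Big\|<\frac14 .$$
There is one condition for each residue $Y\bmod Q_i$. Let $g_i$ be 0 where the $i$-th condition holds, and 1 elsewhere. By Lemma 5.2, $C_v$ is a single congruence on a block of variables of its own. Let $\Phi(c)$ be the concatenation of these blocks, and let $T_\sigma=\bigvee_vC_v$.

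Exactly one $v$ satisfies the first $r-1$ conditions. For this $v$ and large $\lambda$,
$$\Big\|\theta_r+\frac{v_1+\cdots+v_{r-1}}{\nu}-\frac\mu2\Big\|\le\frac{r-1}{4r-2}+o(1)<\frac14 .$$
So the last condition holds if and only if $\mu=1$.

(b) Apply Lemma 5.2 once, with $g_i=[\theta_i]_{p_i}$. The value $z$ of the linear form satisfies $z/N=\sum_ig_i/p_i$ in $\mathbb R/\mathbb Z$. Hence, for large $\lambda$,
$$\|z/N-\mu/2\|\le\sum_i\frac1{2p_i}+o(1)<\frac14 .$$
Thus $\mu=1$ if and only if $N/4<z<3N/4$. □

A larger tree achieves a smaller exponent.

**Lemma 5.5.** *For every $r\ge1$, there is an encoding by binary trees with exponent $1/(r+1)$.*

**Proof.** Let $G=\lceil J^{r/(r+1)}\rceil$. Divide $\{1,\ldots,J\}$ into $\lceil J/G\rceil$ groups of size at most $G$. For a group $H$ and $0\le t<\ell$, let
$$Y_{H,t}=\sum_{j\in H}\sigma_j\cdot(\text{binary digit }t\text{ of }y_j).$$
This count lies in $\{0,\ldots,G\}$.

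Let $Q_i$ be the least power of $p_i$ that is at least $(G+1)^{1/r}$. Then $Q_1\cdots Q_r>G$. So, for $0\le v\le G$, we have $Y_{H,t}=v$ if and only if $Y_{H,t}\equiv v\pmod{Q_i}$ for all $i$. By Lemma 5.2, this is one congruence on at most $(J+1)^d$ variables, where $d=O(J^{1/(r+1)})$. Let $\Phi(c)$ contain one such block for every triple $(H,t,v)$.

The tree finds the counts one after another, trying $v=0,\ldots,G-1$ for each. It has at most $(G+1)^{\ell\lceil J/G\rceil}$ leaves. Both this number and the number of variables are at most $2^{\lambda^{1/(r+1)+o(1)}}$.

The path to a leaf determines $\sum_{H,t}2^tY_{H,t}=\sum_j\sigma_jy_j$. By (1) and Fact 1, this sum determines $\mu$, and we label the leaf accordingly. □

## 6 Hardness of Learning From Random Examples

**Lemma 6.1.** *Assume LWE($\beta$). Suppose that a class contains the trees of an encoding with exponent $\alpha$, and let $1\le\tau<\beta/\alpha$. Then the class is not PAC learnable in time $2^{O(\log^\tau n)}$.*

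**Proof.** Suppose that such a learner exists. Choose a rational $\beta'$ with $\alpha\tau<\beta'<\beta$, and put $R=2^{\lceil\lambda^{\beta'}\rceil}$ and $K=16R$. For large $\lambda$, the learner's time bound on $m$ variables is at most $R$. Given $(A,b)$, run the following test.

1. Choose independent uniform bits $\mu_1,\ldots,\mu_K$, and independent encryptions $c_1,\ldots,c_K$ of them.
2. Run the learner. Answer each request for an example with $(\Phi(c_j),\mu_j)$, for a fresh uniform index $j$.
3. Accept if the resulting hypothesis $h$ satisfies $h(\Phi(c_j))=\mu_j$ for at least $0.9K$ indices $j$.

Reject if the learner or an evaluation of $h$ exceeds $R$ steps. The test takes time $\mathrm{poly}(R)\le 2^{O(\lambda^\beta)}$.

For a good LWE instance, the examples are labeled by $T_\sigma$. So an LWE instance is accepted with probability at least $0.9-o(1)$.

Now let $(A,b)$ be uniform. By Fact 2, replacing the ciphertexts by uniform ones, independent of the $\mu_j$, changes the acceptance probability by at most $K2^{-\lambda}=o(1)$. The learner sees at most $R$ of the bits $\mu_j$. Given the ciphertexts and the learner's whole run, the remaining bits are independent and uniform. Acceptance requires $h$ to agree with at least $0.9K-R>0.8K$ of them. By the Chernoff bound, this has probability $o(1)$.

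The test has advantage at least $0.9-o(1)$, contradicting LWE($\beta$). □

Lemmas 5.4 and 6.1 give our first main result.

**Theorem 6.2.** *Assume LWE($\beta$). Let $p_1,\ldots,p_r$ be distinct primes dividing $N$, where $r\ge2$, and let $1\le\tau<r\beta$.*

*(a) Disjunctions of $(2r-1)^{r-1}$ congruences over $Z_N^n$ are not PAC learnable in time $2^{O(\log^\tau n)}$.*

*(b) If $\sum_i1/p_i<1/2$, the same holds for $N$-branch trees with a single internal node.*

*In particular, if $\beta>1/2$ and $N$ is not a prime power, then disjunctions of three congruences are not PAC learnable in polynomial time.*

**Remark 6.3.** Part (b) applies to $N=21$, since $1/3+1/7<1/2$. All coefficients in (2) are 0 or 1, and each variable can be replaced by a sum of 20 Boolean variables. So, under LWE($\beta$) with $\beta>1/2$, the following concept on $\{0,1\}^n$ is not PAC learnable in polynomial time: *the number of ones in an unknown set of positions, taken modulo 21, lies between 6 and 15*. This is an embedded symmetric concept [7] with constant period.

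## 7 Hardness of Learning With Membership Queries

We now add congruences that make the target equal to 1 on every point that does not authenticate a ciphertext. This follows [3], with a hash tree [20] in place of signatures. We build the tree from Ajtai's hash function [1], so no further assumption is needed.

**Lemma 7.1.** *Let $N\ge3$. Consider a Boolean circuit with $S$ wires that has an accept bit and outputs a vector in $Z_N^m$ in binary. In polynomial time we can construct a disjunction $\Gamma$ of $O(S+m)$ congruences, in variables $x\in Z_N^m$ and $O(S)$ further variables, with the following properties.*

*(a) If $\Gamma$ is false, then the further variables contain an accepted input on which the circuit outputs $x$.*

*(b) From any accepted input, we can efficiently compute an assignment that contains this input and makes $\Gamma$ false.*

**Proof.** We forbid a congruence by including it in $\Gamma$. We require a congruence by forbidding the other $N-1$ values of its linear form.

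Assume that the gates are AND and NOT gates. Introduce one variable for each wire and one extra variable for each AND gate. Forbid the values $2,\ldots,N-1$ for all these variables.

For a gate $z=\neg y$, require $y+z\equiv1$. For a gate $z=y\wedge y'$ with extra variable $z'$, forbid $z+z'\equiv2$ and require
$$y+y'\equiv2z+z'.$$
Both sides then lie in $\{0,1,2\}$. Since $N\ge3$, they are equal as integers. This holds exactly when $z=y\wedge y'$ and $z'=y\oplus y'$.

Finally, require the accept bit to be 1, and require each $x_i$ to be congruent to the number written on its output wires. □

**Lemma 7.2.** *Assume LWE($\beta$), and let $N\ge3$. Suppose that there is an encoding by binary trees with exponent $\alpha$, and let $1\le\tau<\beta/\alpha$. Then binary trees of size at most $n$ over $Z_N^n$ are not PAC learnable with membership queries in time $2^{O(\log^\tau n)}$. If the encoding uses disjunctions, the same holds for disjunctions of at most $n$ congruences.*

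**Proof.** Suppose that such a learner exists. Choose $R$, $K$, the bits $\mu_j$ and the ciphertexts $c_j$ as in Lemma 6.1.

*The target.* Choose a uniform $B\in Z_q^{M\times\lambda}$. Hash a string $y\in\{0,1\}^M$ to $B^Ty\bmod q$. Write ciphertexts and hash values in binary, padded to length $M/2$. Label the leaves of a complete binary tree by $c_1,\ldots,c_K$, and label each internal vertex by the hash of the concatenated labels of its children.

Consider the circuit whose input is an index $j$, a string $c$, and a claimed sibling label for each level of this hash tree. It hashes upward from $c$ at position $j$, and accepts if it obtains the label of the root. It outputs $\Phi(c)$, or the zero vector if $c$ does not represent a ciphertext. Since $\log K\le\lambda\le m$ for large $\lambda$, this circuit can be constructed in time $\mathrm{poly}(m)$.

Let $\Gamma$ be the disjunction given by Lemma 7.1, and let the target be
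$$F=\Gamma\vee T_\sigma(x).$$
This is a binary tree: test the congruences of $\Gamma$ in turn, and enter $T_\sigma$ if all are false. It is a disjunction if $T_\sigma$ is. Add unused variables until their total number $n=\mathrm{poly}(m)$ is at least the size of $F$. For large $\lambda$, the learner's time bound is still at most $R$.

Let $X_j$ be the assignment that Lemma 7.1(b) gives for $j$, $c_j$ and the true sibling labels. For a good instance, $F(X_j)=\mu_j$. Neither $\Gamma$ nor the $X_j$ require the key to construct.

*The first test.* Run the test of Lemma 6.1 with $X_j$ in place of $\Phi(c_j)$. Answer a membership query $X$ as follows.

- If $\Gamma(X)$ is true, answer 1.
- Otherwise $X$ contains an accepted index $j$ and string $c$. If $c=c_j$, answer $\mu_j$.
- If $c\ne c_j$, stop and reject.

In the last case, the claimed and true labels on the path differ at the leaf and agree at the root. At the first level where they agree, we obtain a *collision*: distinct $y,y'\in\{0,1\}^M$ with $B^Ty\equiv B^Ty'\pmod q$. Let $\kappa$ be the probability of this case when $(A,b)$ is an LWE instance.

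For a good instance, all answers agree with $F$ until a collision occurs. So an LWE instance is accepted with probability at least $0.9-\kappa-o(1)$.

For uniform $(A,b)$, note that $\Gamma$ and the $X_j$ depend only on $B$ and the ciphertexts. Each example or query reveals at most one bit $\mu_j$. The argument of Lemma 6.1 therefore shows that the acceptance probability is $o(1)$.

*The second test.* Given a pair $(B,b')$, generate a fresh LWE instance $(A,b)$, and run the first test on it with the hash matrix $B$. If no collision occurs, reject. Given a collision $y,y'$, put $z=y-y'$ and accept if $\|z\cdot b'/q\|\le1/8$.

The matrix $B$ is uniform under either distribution of $(B,b')$, so a collision occurs with probability $\kappa$ in both cases. If $b'=Bk'+e'$, then $z\cdot b'\equiv z\cdot e'\pmod q$, and $|z\cdot e'|\le\lambda^{7/4}$ when this instance is good. So an LWE instance is accepted with probability at least $\kappa-o(1)$.

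If $b'$ is uniform, then it is independent of $z$, and $z$ has an entry $\pm1$. Hence $z\cdot b'$ is uniform in $Z_q$, and the test accepts with probability at most $\kappa/4+o(1)$.

*The contradiction.* Run one of the two tests, chosen by a fair coin. This takes time $2^{O(\lambda^\beta)}$. For large $\lambda$, its advantage is at least
$$\frac12(0.9-\kappa)+\frac12\cdot\frac{3\kappa}4-o(1)>0.3,$$
contradicting LWE($\beta$). □

Lemmas 5.4(a), 5.5 and 7.2 give our second main result.

**Theorem 7.3.** *Assume LWE($\beta$), and let $N\ge3$ have $r$ distinct prime factors. The following classes over $Z_N^n$ cannot be learned in time $2^{O(\log^\tau n)}$, either exactly with equivalence and membership queries or in the PAC model with membership queries:*

*(a) disjunctions of at most $n$ congruences, if $r\ge2$ and $1\le\tau<r\beta$;*

*(b) binary trees of size at most $n$, if $1\le\tau<(r+1)\beta$.*

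**Corollary 7.4.** *Assume LWE($\beta$) for some $\beta>1/2$. For each fixed $N\ge2$, the following are equivalent.*

1. *$N$ is a prime power.*
2. *Disjunctions of three congruences modulo $N$ are PAC learnable in polynomial time.*
3. *Disjunctions of congruences modulo $N$ are learnable in polynomial time with equivalence and membership queries.*
4. *For every fixed $\rho$, binary trees of rank at most $\rho$ are learnable in polynomial time with equivalence queries.*

**Proof.** By Theorem 4.2, the first statement implies the fourth. The fourth implies the second and third, because disjunctions have rank at most 1. If $N$ is not a prime power, then Theorem 6.2 refutes the second statement and Theorem 7.3(a) refutes the third. □

**Remark 7.5.** Suppose that LWE($\beta$) holds for every $\beta<1$. For a prime power $N\ge3$, Theorem 4.2 learns binary trees of size $n$ in time $2^{O(\log^2n)}$ without membership queries. By Theorem 7.3(b), the exponent 2 cannot be lowered even with them. If $N$ is not a prime power, every exponent below 3 is impossible. Thus the $n^{O(\log s)}$ bound of [15] extends to linear module nodes exactly when the modulus is a prime power.

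## 8 Concluding Remarks

Under subexponential LWE, we have determined the fixed moduli for which disjunctions of congruences, and trees of bounded rank, are learnable in polynomial time. We have also ruled out polynomial-time learning of general binary trees with equivalence and membership queries for every fixed $N\ge3$.

The results have three limits. First, Lemma 7.1 needs $N\ge3$, and it needs the false outcomes of a congruence to share one subtree. We do not settle polynomial-time learning with membership queries for $N=2$, or for $N$-branch trees over $Z_N^n$. Second, Theorem 6.2(b) does not cover a single 6-branch node. Third, our lower bounds are quasi-polynomial and use specially constructed distributions. They do not establish the much stronger hardness conjectured in [8] for uniform inputs.
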